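# On the complexity of ordered median paths and matchings

Claude

*Autonomous unpublished manuscript*

**Abstract** The ordered median of a solution with $p$ elements is the scalar product of its sorted weights with a vector $\lambda$. This paper classifies the integer vectors $\lambda$, of arbitrary signs, for paths with $p$ arcs in acyclic digraphs and for matchings with $p$ edges. A class of vectors is called tame if their number of descents is bounded and the product of the numbers $|R|+1$, over their maximal constant runs $R$, is polynomially bounded in $p$. We prove, with no complexity assumption, that the path problem has exact linear formulations of polynomial size precisely for the tame classes. Under a non-uniform exponential time hypothesis, tameness is also equivalent to polynomial solvability of the path problem (for $\lambda$ of polynomial encoding length), and to randomized polynomial solvability of the assignment and matching problems (for polynomially bounded $\lambda$ and weights in unary).

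**Keywords** Ordered median problems · Shortest paths · Matchings · Extended formulations · Computational complexity

## 1 Introduction

Many objectives in combinatorial optimization sort the weights of a solution from largest to smallest and multiply the $k$-th one by a coefficient $\lambda_k$. Besides the sum and the bottleneck, examples include balanced optimization (Martello et al. 1984), minimum deviation (Gupta and Punnen 1988), $k$-sum optimization (Punnen and Aneja 1996), ordered norms (Chakrabarty and Swamy 2019), trimmed means and the Gini mean difference. Their common form is the ordered median function (see Nickel and Puerto 2005, and Fernández et al. 2014 for integer programming models).

Fernández et al. (2013) isolated the sorting step of these problems and described its polytope by staircase inequalities. They observed that the complexity of most ordered median problems with general $\lambda$ is either unknown or NP-hard, and they proposed to combine their polytope with that of each particular problem. Two questions underlie this proposal. For which vectors $\lambda$ can the resulting problem be solved efficiently, and for which does it have a small linear description?

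Several cases are known. Puerto et al. (2017) reduce the problem with non-increasing $\lambda$ to minisum problems, polynomially many when $\lambda$ takes a fixed number of values. For paths, Turner and Hamacher (2010) prove strong NP-hardness, and Turner (2011) solves trimmed means and related objectives on acyclic digraphs. For assignments with monotone ("fair") coefficients, Lesca et al. (2019) prove NP-hardness, and polynomiality for a fixed number of distinct values. El Maalouly (2023) studies the maximization of the $k$ heaviest edges of a perfect matching, and Hastings et al. (2025) consider assignments evaluated on one interval of positions. These algorithms apply to particular shapes of $\lambda$, while the hardness proofs choose $\lambda$ to suit the reduction. To our knowledge, no classification covering all vectors has been given for these problems.

We give such a classification. Let $d$ be the number of positions with $\lambda_k>\lambda_{k+1}$, let $R$ range over the maximal intervals on which $\lambda$ is constant, and let $n$ be the size of the ground set. The relevant quantity is

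$$\beta_n(\lambda)=d\log n+\sum_R\log(|R|+1).$$

Our first aim is polyhedral. For paths with $p$ arcs in acyclic digraphs, there is an exact linear formulation of size $n^2 2^{\beta_n}$. Conversely, for every $\lambda$, size $2^{\Omega(\beta_n)}$ is necessary in the worst case, provided that $n$ exceeds a fixed power of $p$ and $\beta_n$ exceeds a fixed multiple of $\log n$.

Our second aim is algorithmic. The path problem can be solved in $O(n^2 2^{\beta_n})$ operations. The matching problem can be solved in randomized time polynomial in $2^{\beta_n}$ and the unary size of the data. Conversely, every $\lambda$ can encode 3-SAT formulas with $\Omega(\beta_n/\log(d+2))-O(\log n)$ clauses. This holds for paths when $n\ge 8p$, and for assignments with $p$ in place of $n$. Under the assumptions given in the abstract, these bounds separate the polynomial classes of vectors from all the others (Theorem 4.3). Neither convexity nor the number of distinct coefficients marks this boundary.

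Section 2 introduces the problems and proves the upper bounds. Section 3 shows how an arbitrary vector $\lambda$ can enforce equality constraints between independent decisions. Section 4 derives the lower bounds and the classification. Section 5 collects the questions that remain open.

## 2 The ordered median problem and some properties

Let $E=\{e_1,\dots,e_n\}$ be an ordered ground set, $\mathcal F$ a nonempty family of subsets of $E$ with $p\ge2$ elements each, and $\lambda\in\mathbb Z^p$. A weight vector $w$ is *sorted* if $w_1\ge\dots\ge w_n\ge0$. In a set $S=\{e_{j_1},\dots,e_{j_p}\}$ with $j_1<\dots<j_p$, the element $e_{j_k}$ has *position* $k$. Given a sorted $w$, the ordered median problem is to minimize

$$f_w(S)=\sum_{k=1}^p\lambda_k w_{j_k},\qquad S\in\mathcal F.$$

Nonnegativity of $w$ is no restriction, because adding a constant to all weights changes all objective values equally. Maximization corresponds to $-\lambda$. We consider three cases.

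- In the *path problem* (OMP), $\mathcal F$ consists of the $s$–$t$ paths with exactly $p$ arcs in an acyclic digraph with arc set $E$.
- In the *matching problem* (OMM), $\mathcal F$ consists of the matchings with $p$ edges in a graph with edge set $E$.
- The *assignment problem* (OMA) is the OMM on a bipartite graph with $p$ nodes on each side.

Logarithms are in base 2, and $\|\lambda\|=\sum_k|\lambda_k|$.

**Definition 2.1**

1. A *descent* of $\lambda$ is a position $k<p$ with $\lambda_k>\lambda_{k+1}$. The number of descents is $d$.
2. A *run* is a maximal interval $R$ of positions on which $\lambda$ is constant. Its value is $\lambda(R)$ and its *mass* is $\mu(R)=\log(|R|+1)$. The total mass of the runs is $\tau$.
3. The *index* of $\lambda$ is $\beta_n=\beta_n(\lambda)=d\log n+\tau$.
4. A set $\mathcal L$ of vectors is *tame* if there is a constant $A$ such that $\beta_p(\lambda)\le A\log p$ for each $\lambda\in\mathcal L$, where $p$ is the length of $\lambda$.

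Note that $1\le\mu(R)\le|R|$, so $\tau\le p$. A set is tame if and only if $d$ is bounded on it and $2^\tau=\prod_R(|R|+1)$ is bounded by a polynomial in $p$.

*Example 2.1* Vectors with a bounded number of runs form a tame set. Now let $q=\lfloor\log p\rfloor$. The ordered norms $(q,q-1,\dots,1,0,\dots,0)$ have $d=q$ and are not tame. Their negatives have $d=0$ and $2^\tau\le p^2$, so they are tame, although they take unboundedly many values. Non-decreasing vectors with $q$ runs of nearly equal length have $d=0$ but $\tau=\Theta(\log^2p)$, and are not tame.

**Definition 2.2** An *exact formulation* for $(E,\mathcal F,\lambda)$ is a polyhedron $P$, given by linear equations and inequalities in any number of variables, together with a linear map $\pi$ into $\mathbb R^n$, such that

$$\min_{z\in P}\,w\cdot\pi(z)=\min_{S\in\mathcal F}f_w(S)\quad\text{for every sorted }w.$$

Its *size* is its number of inequalities.

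*Remark 2.1* A formulation may depend on the graph, on $\lambda$ and on the order of $E$, but not on the values of the weights. Let $x_{jk}$ indicate that $e_j$ is selected with position $k$, as in Fernández et al. (2013). Any description of the convex hull of the feasible vectors $x$ is an exact formulation, with $\pi(x)_j=\sum_k\lambda_kx_{jk}$. Their staircase polytope is a projection of a flow polytope with $O(n^2p^2)$ inequalities. Up to this additive term, our lower bounds therefore also apply to the number of inequalities that must be added to the staircase inequalities.

The algorithms below combine two known devices: guessing threshold elements (Punnen and Aneja 1996; Puerto et al. 2017) and counting elements along a path (Turner 2011). The point is that thresholds are needed only at the descents.

Let $k_1<\dots<k_d$ be the descents, and put $k_0=0$ and $k_{d+1}=p$. The $t$-th *segment* consists of the positions $k_{t-1}+1,\dots,k_t$. Each segment is a union of runs, and $\lambda$ is non-decreasing on it. Given $J=\{i_1<\dots<i_d\}\subseteq\{1,\dots,n\}$, put $i_0=0$ and $i_{d+1}=n$. A run in the $t$-th segment is *allowed* for $e_j$ if $i_{t-1}<j\le i_t$.

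A *$J$-labelling* of $S$ assigns an allowed run $R(e)$ to each $e\in S$, so that each run $R$ is used exactly $|R|$ times. Its cost is $\sum_{e\in S}\lambda(R(e))w(e)$.

**Lemma 2.1** *For sorted $w$, the value $f_w(S)$ is the minimum cost of a $J$-labelling of $S$, taken over all $J$.*

*Proof* If $S$ has a $J$-labelling, exactly $k_t-k_{t-1}$ of its elements have index in $(i_{t-1},i_t]$, for each $t$. These elements occupy the positions of the $t$-th segment. Along that segment the weights are non-increasing and the coefficients are non-decreasing. By the rearrangement inequality, no permutation of the coefficients lowers their contribution. Hence the labelling costs at least $f_w(S)$.

Equality holds when $J$ consists of the indices of the elements in positions $k_1,\dots,k_d$, and each element is labelled with the run containing its position. □

**Theorem 2.1** *The OMP can be solved with $O(n^2 2^{\beta_n})$ arithmetic operations, and has an exact formulation of size at most $n^2 2^{\beta_n}$.*

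*Proof* Let $R_1,\dots,R_r$ be the runs. For each $J$, form a network with nodes $(v,u)$, where $v$ is a node of the digraph and $u\in\mathbb Z^r$ satisfies $0\le u_i\le|R_i|$. For each arc $e=(v,v')$ and each allowed run $R_i$, join $(v,u)$ to $(v',u+\mathbf 1_i)$ whenever $u_i<|R_i|$, at cost $\lambda(R_i)w(e)$. Here $\mathbf 1_i$ is a unit vector.

Since the digraph is acyclic, the paths from $(s,0)$ to $(t,(|R_1|,\dots,|R_r|))$ correspond to the $J$-labelled members of $\mathcal F$. Identify the sources of all these networks, and likewise their sinks. The result is an acyclic network with at most $n^d\cdot nr2^\tau\le n^2 2^{\beta_n}$ arcs. By Lemma 2.1, a shortest path in it solves the OMP.

Its unit flow polytope is an exact formulation. The coordinate $\pi_j$ is the sum of the flows on the copies of $e_j$, each multiplied by the value of its run. □

*Remark 2.2* If $\lambda\ge0$, the algorithm also handles paths with at most $p$ arcs in an arbitrary digraph, where short paths are padded with zero weights. Add a zero-weight loop at $t$ and unroll the digraph into $p$ layers, so that $n$ becomes $p(n+1)$. Deleting cycles from a walk replaces weights by zeros and cannot increase the objective.

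For matchings we use the following result (Mulmuley et al. 1987; Camerini et al. 1992). Given a multigraph with nonnegative integer edge lengths, one can find a perfect matching of prescribed total length, if it exists, in randomized time polynomial in the size of the graph and the largest length. El Maalouly (2023) used exact matching in a similar way for the sum of the $k$ heaviest edges.

**Theorem 2.2** *For integer weights bounded by $U$, the OMM has a bounded-error randomized algorithm whose running time is polynomial in $n$, $U$, $\|\lambda\|$ and $2^{\beta_n}$.*

*Proof* Put $b_1=1$ and $b_{i+1}=(|R_i|+1)b_i$. Then $b_{r+1}=2^\tau$ and $\sum_i|R_i|b_i=2^\tau-1$. We claim that $u_i=|R_i|$ is the only nonnegative integer solution of

$$\sum_{i=1}^r u_i=p,\qquad\sum_{i=1}^r u_ib_i=2^\tau-1.$$

In any other solution some $u_i$ exceeds $|R_i|$, and necessarily $i<r$. Replacing $|R_i|+1$ copies of $b_i$ by one copy of $b_{i+1}$ preserves the second sum and decreases the first. Repetition ends with $u_i\le|R_i|$ for all $i$. The second equation then forces $u_i=|R_i|$, so the first sum is still $p$, a contradiction.

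Fix $J$. Replace each edge $e$ by one copy for each allowed run $R_i$, with length

$$b_i+p2^\tau\bigl(\lambda(R_i)w(e)+\|\lambda\|U\bigr).$$

If the graph has $\nu$ nodes, add $\nu-2p$ new nodes, joined to all original nodes by edges of length zero. A perfect matching now uses exactly $p$ copies of original edges, and their terms $b_i$ add up to less than $p2^\tau$. By the claim, a $J$-labelled matching of cost $c$ exists if and only if there is a perfect matching of length $2^\tau-1+p2^\tau(c+p\|\lambda\|U)$.

Try all $J$ and all integers $c$ with $|c|\le\|\lambda\|U$, repeating each test to control the total error. Lemma 2.1 completes the proof. □

A deterministic algorithm for bipartite exact matching has been announced by Du (2026). It would remove the randomness for the OMA, but we do not use it.

## 3 The ordered median problem on families of bundles

All our lower bounds use feasible sets made of independent decisions.

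**Definition 3.1** Let $O_1,\dots,O_m$ be finite nonempty sets, called *blocks*, whose members are *options*. A *choice* is a tuple $o\in O_1\times\dots\times O_m$. A *family of bundles* is given by a partition of $E$ into a set of *fixed* elements and one *bundle* for each option. Bundles of the same block have the same size, which is at least two. The feasible set $S(o)$ consists of the fixed elements and the bundles of $o_1,\dots,o_m$.

**Lemma 3.1**

1. *Every family of bundles is the family of $s$–$t$ paths of a series-parallel acyclic digraph with arc set $E$.*
2. *Let $\lambda'=(\lambda_{a+1},\dots,\lambda_{a+p'})$. Consider an ordered family of bundles whose feasible sets have size $p'$, with $|E|\le\max\{a,\,p-a-p'\}$. There is a bipartite graph with $p$ nodes on each side and at most $3p$ ordered edges whose perfect matchings correspond to the choices. Every sorted $w$ extends to sorted edge weights, using only the values $w_1$ and $0$ on new edges. The value of a matching under $\lambda$ then differs from that of $S(o)$ under $\lambda'$ by a constant independent of $o$.*

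*Proof* For 1, represent each bundle by a path, place the paths of a block in parallel, and place the blocks and fixed elements in series.

For 2, take two nodes for each block. For each of its bundles, of size $\ell$, join them by a new path with $2\ell-1$ edges. The odd edges of the path are the elements of the bundle, and the even edges are *auxiliary*. This component is bipartite. Each of its perfect matchings takes the odd edges of exactly one path and the auxiliary edges of all the others. Represent each fixed element by an isolated edge.

Every perfect matching contains the same number of auxiliary edges, which is at most $|E|$. In the order, place all auxiliary edges before $E$ if $a\ge|E|$, and after $E$ otherwise. Add isolated edges until each perfect matching has $a$ edges before $E$ and $p-a-p'$ after it. Give weight $w_1$ to the edges before $E$ and weight zero to those after it. □

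**Definition 3.2** A *link* has two *ends*. Each end specifies a block and a nonnegative integer *label* for each option of that block. Both ends may belong to the same block. Given a system of blocks and links, a choice is *consistent* if the two labels that it selects agree on every link.

The next proposition is the main tool. A descent can test one equality between labels of any size. Two runs in the same segment can test a number of one-bit equalities proportional to the mass of the shorter one.

**Proposition 3.1** *Consider a system with $m\ge1$ blocks, at most $N$ options per block, and $h$ links. Assume that either*

(i) *$h+2m\le d/2$, or*

(ii) *all labels belong to $\{0,1\}$ and $4h+2m\le\tau-(2d+3)\log(p+1)$.*

*Then there is an ordered family of bundles on these blocks, with feasible sets of size $p$, and a function $\Pi$ that is zero on consistent choices and at least $1/2$ on the others, with the following property. For every $T>0$ and all functions $g_i:O_i\to\mathbb R$, there are a sorted $w$ and a constant $\gamma$ such that*

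$$f_w(S(o))=\gamma+T\,\Pi(o)+\sum_{i=1}^m g_i(o_i)\quad\text{for every choice }o.\tag{1}$$

*The family has at most $Np$ elements. It also has at most $p+2N(h+m)$ elements in case* (i)*, and at most $p+2N(h\sqrt p+m)$ in case* (ii)*.*

*When all $g_i=0$ and $T$ is an integer, the family, $w$ and $\gamma$ are computable in polynomial time. The weights are then bounded by a polynomial in $p$, $N$, $T$, $\|\lambda\|$ and the largest label.*

*Proof* We partition the positions into intervals called *zones*. Each element $e$ receives a zone $Z$ and an *offset* $\theta(e)$, in such a way that every $S(o)$ has exactly $|Z|$ elements of zone $Z$. Its weight is

$$w(e)=\theta(e)+W(p+1-\min Z),\qquad\text{where }W>2\max_e|\theta(e)|.$$

The weights are positive, and the selected elements of zone $Z$ occupy exactly the positions in $Z$. Up to a constant, $f_w(S(o))$ is therefore a sum of contributions, one per zone. Each contribution is the ordered median of the selected offsets with the coefficients of that zone.

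Some zones will test the links. We also reserve $2m$ positions with nonzero coefficients, each as a singleton zone. Every remaining position is a singleton zone with one fixed element of offset zero. Call a function of $o$ *separable* if it is a constant plus a sum of functions of the individual $o_i$. We first make the total contribution of the testing zones equal to $\Pi$ plus a separable function.

*Testing zones in case* (i). Taking every second descent gives at least $d/2$ disjoint pairs $\{k,k+1\}$ with $\lambda_k>\lambda_{k+1}$. Each pair contains a nonzero coefficient. Use $2m$ pairs to supply the reserved positions, and assign one of the other pairs to each link as its zone.

For each end of the link, give every bundle of the corresponding block one element of this zone, with offset equal to its label. If the selected labels are $\alpha$ and $\alpha'$, the zone contributes

$$\lambda_k\max\{\alpha,\alpha'\}+\lambda_{k+1}\min\{\alpha,\alpha'\}
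=\frac{\lambda_k+\lambda_{k+1}}2(\alpha+\alpha')+\frac{\lambda_k-\lambda_{k+1}}2|\alpha-\alpha'|.$$

The first term is separable. Let $\Pi$ be the sum of the second terms over all links.

*Testing zones in case* (ii). Each segment has at most one run of value zero. Thus the number of nonzero coefficients is at least $\tau-(d+1)\log(p+1)\ge2m$. Reserve the first $2m$ positions with nonzero coefficients, and discard every run that starts at or before the last reserved position.

The discarded runs consist of at most $d+1$ zero runs, the run containing that last position, and nonzero runs of total length at most $2m$. The remaining runs therefore have mass at least $\tau-2m-(d+2)\log(p+1)$. Cut their union at the descents. This gives at most $d+1$ testing zones, on each of which $\lambda$ is non-decreasing.

In each zone, list the runs by non-increasing length. Pair the first with the second, the third with the fourth, and so on. The shorter members of the pairs carry at least half of the mass left after removing the longest run. Give a pair whose shorter run has mass $\mu$ the *capacity* $\lceil\mu/2\rceil$, which is at most $\lfloor\mu\rfloor$. The total capacity is at least

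$$\tfrac14\bigl(\tau-2m-(2d+3)\log(p+1)\bigr)\ge h.$$

Distribute the links among the pairs without exceeding their capacities.

Each element of a testing zone will have one of the runs of that zone as its *type*. Suppose that the pair $(R,R')$ receives $q$ links, numbered $0,\dots,q-1$. For link $t$, make the following additions.

- At its first end, give each bundle $2^t$ elements, of type $R$ if its label is 1 and of type $R'$ otherwise.
- At its second end, give each bundle $2^t$ elements, of type $R'$ if its label is 1 and of type $R$ otherwise.

Add $|R|-2^q+1$ fixed elements of type $R$ and $|R'|-2^q+1$ of type $R'$. These numbers are nonnegative by the choice of capacity. An unpaired run $R$ receives $|R|$ fixed elements of its own type.

If $\alpha_t,\alpha'_t$ are the selected labels, $S(o)$ has $|R|+\delta$ elements of type $R$ and $|R'|-\delta$ of type $R'$, where

$$\delta=\sum_{t=0}^{q-1}2^t(\alpha_t-\alpha'_t).$$

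Thus each zone always has the required number of elements. Moreover, $\delta=0$ only if all its terms vanish, since the highest nonzero term exceeds the sum of the lower ones in absolute value. Hence $o$ is consistent if and only if each type $R$ occurs exactly $|R|$ times.

Let $R_1,\dots,R_\ell$ be the runs of a testing zone in order of position, and give offset $\ell-j$ to type $R_j$. Let $\Lambda(x)$ be the sum of the first $x$ coefficients of the zone. Put $a_j=|R_1|+\dots+|R_j|$, and let $X_j(o)$ count the selected elements of types $R_1,\dots,R_j$. The zone contributes $\sum_{j<\ell}\Lambda(X_j(o))$.

The first $a_j$ coefficients of the zone are at most $\lambda(R_j)$, and the others are at least $\lambda(R_j)+1$. Therefore

$$\Lambda(X_j)-\Lambda(a_j)-\bigl(\lambda(R_j)+\tfrac12\bigr)(X_j-a_j)\ \ge\ \tfrac12|X_j-a_j|.\tag{2}$$

Let $\Pi$ be the sum of the left-hand sides of (2), over all testing zones and all $j<\ell$. It vanishes on consistent choices and is at least $1/2$ on the others. Since each $X_j$ is separable, the total contribution differs from $\Pi$ by a separable function.

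*Reserved zones.* In either case, multiply the offsets of the testing zones by $T$. These zones now contribute $T\Pi(o)+\sum_i\psi_i(o_i)$ plus a constant, for suitable functions $\psi_i$. Put $\varphi_i=g_i-\psi_i$, number the options of each block $1,2,\dots$, and take $D>2\max_{i,x}|\varphi_i(x)|$.

Assign two reserved positions $k,k'$ to block $i$. Give the bundle of option $x$ one element in each of these zones, with respective offsets

$$\frac{\varphi_i(x)+Dx}{\lambda_k}\qquad\text{and}\qquad\frac{-Dx}{\lambda_{k'}}.$$

Together they contribute $\varphi_i(x)$, which proves (1). Both offsets are strictly monotone in $x$, in directions determined by the signs of $\lambda_k$ and $\lambda_{k'}$. Consequently, one order of $E$ makes $w$ sorted for all $T$ and all $g_i$.

Finally, the bundles of one choice have at most $p$ elements in total. They have $2h+2m$ elements in case (i). In case (ii) they have at most $2h\sqrt p+2m$, because $2^t<2^{\mu/2}\le\sqrt p$. This gives the bounds on $|E|$. The statements on computation and on the weights follow from the displayed formulas. □

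## 4 Lower bounds and the classification of the vectors $\lambda$

A large index ensures that one of the two cases of Proposition 3.1 is available. Indeed, for $n\ge8p$ at least one of the following holds:

$$\tau-(2d+3)\log(p+1)\ge\tfrac25\beta_n,\tag{3}$$

$$\beta_n\le(5d+6)\log n.\tag{4}$$

If $\tau\ge(4d+6)\log n$, the left-hand side of (3) is at least $\tau/2$ and $\beta_n\le5\tau/4$, which gives (3). Otherwise (4) holds.

For assignments we must also leave room for the auxiliary edges.

**Lemma 4.1** *If $p\ge120$, there are a subvector $\lambda'=(\lambda_{a+1},\dots,\lambda_{a+p'})$ and an integer $n'\ge\sqrt p$ such that*

$$8p'\le n'\le\max\{a,\,p-a-p'\},\qquad\beta_{n'}(\lambda')\ge\frac{\beta_p(\lambda)}{40}-\log p.$$

*Proof* Cut the positions into 20 intervals whose lengths differ by at most one. This loses at most 19 descents, and splitting a run does not decrease the total mass. Hence some interval gives a subvector with $\beta_p(\lambda')\ge\beta_p(\lambda)/20-\log p$.

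Take $n'=\lfloor(p-p')/2\rfloor$. Since $p\ge120$, we have $p\ge17p'$, so $n'\ge8p'\ge\sqrt p$. In particular, $\beta_{n'}(\lambda')\ge\beta_p(\lambda')/2$. □

The next proof uses the routing idea of Marx (2010), with Beneš networks as in Curticapean et al. (2025). Packing several equations into one, as in case (ii) above, is a standard device for integer programs (see Fomin et al. 2023).

**Theorem 4.1** *There is an absolute constant $c>0$ with the following property. Let $\lambda\in\mathbb Z^p$, let $n\ge8p$, and consider a 3-SAT formula with $M$ clauses, where*

$$1\le M\le\frac{c\,\beta_n(\lambda)}{\log(d+2)}-2\log n.$$

*In time polynomial in $n$ and the encoding length of $\lambda$, one can construct an OMP instance with vector $\lambda$, on a series-parallel digraph with at most $n$ arcs, and a threshold, such that the optimum is at most the threshold if and only if the formula is satisfiable. The weights are integers bounded by a polynomial in $n$ and $\|\lambda\|$.*

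*The same reduction is available for the OMA, with $p$ in place of $n$ in the bounds on $M$, the time and the weights.*

*Proof* We construct a family of bundles under the weaker assumption

$$1\le M\le\frac{\beta_n}{4000\log(d+2)}-\log n.\tag{5}$$

Order the occurrences of each variable cyclically. The *direct system* has one block per clause. Its options are the at most seven assignments to the occurrences in the clause that satisfy it. A link with labels in $\{0,1\}$ equates each occurrence with the next occurrence of the same variable. Thus $m=M$ and $h\le3M$, and a consistent choice exists exactly when the formula is satisfiable. Whenever Proposition 3.1 applies to this system, it uses at most $7p\le n$ elements.

If (3) holds, case (ii) applies, since $14M\le2\beta_n/5$. Suppose instead that (4) holds. Then (5) forces $d\ge256$ and

$$M\le\frac{d\log n}{600\log d}.$$

If $n\le d^3$, this gives $5M\le d/2$, and case (i) applies to the direct system.

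It remains to treat $n>d^3$. Put $q=\lfloor(\log n)/12\rfloor$, and let $K$ be the largest power of two with $12K\log K\le d$. Then $q\ge(\log n)/24$ and $K\ge d/(24\log d)$, so $Kq\ge M$. Split the clauses into $K$ groups of at most $q$ clauses each.

Regard each occurrence as sending its value to the next occurrence of its variable. Each group sends and receives at most $3q$ messages. By König's edge-colouring theorem, the messages can be coloured with $3q$ colours so that each group sends at most one and receives at most one of each colour. Add dummy messages of value zero so that each colour defines a permutation of the groups.

The Beneš network with $K$ inputs and $K$ outputs has $(2\log K-1)K/2$ switches and $2K\log K$ wires. Each switch has two incoming and two outgoing wires. Every permutation can be realized by setting each switch straight or crossed, and the settings can be found in polynomial time (Beneš 1964). Fix such settings for each colour. Let each wire carry a word of $3q$ bits, one bit per colour, and define a system as follows.

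- Each group is a block. Its options are the assignments to its occurrences that satisfy its clauses. An option determines the word sent by the group and the word that it expects to receive.
- Each switch is a block. Its options are the pairs of incoming words. The fixed settings determine its two outgoing words, colour by colour.
- Each wire is a link, whose labels are the words at its two ends, read as integers.

A consistent choice exists exactly when the clauses can be satisfied with all occurrences of each variable equal. We have $h+2m\le6K\log K\le d/2$ and $N\le2^{6q}\le\sqrt n$. Case (i) applies and uses at most $p+d\sqrt n\le n$ elements.

In all cases, take $g_i=0$ and $T=8\|\lambda\|$ in (1), and round the weights down to integers. Rounding changes each objective value by at most $\|\lambda\|$. Consistent choices now have value at most $\gamma+\|\lambda\|$, and the others have value at least $\gamma+3\|\lambda\|$. Lemma 3.1(1) gives the OMP instance.

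For the OMA, take $c=1/160000$. The condition on $M$ then forces $p\ge120$. It also implies (5) for the vector $\lambda'$ and the integer $n'$ of Lemma 4.1, because $\lambda'$ has at most $d$ descents. Apply the construction to $\lambda'$ and $n'$, followed by Lemma 3.1(2). □

We now turn to linear formulations. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. The next lemma adapts the factorization argument of Yannakakis (1991).

**Lemma 4.2** *Suppose that $(E,\mathcal F,\lambda)$ has an exact formulation of size $\sigma$. Consider a matrix with entries $f_w(S)-\gamma$, whose rows correspond to feasible sets $S$ and whose columns correspond to pairs $(w,\gamma)$ with $w$ sorted and $\gamma\le\min_{\mathcal F}f_w$. Its nonnegative rank is at most $\sigma+|E|+1$.*

*Proof* Write $f_w(S)=w\cdot y^S$, where $y^S$ has entry $\lambda_k$ at the element of $S$ in position $k$, and zeros outside $S$. Let $Q$ be the cone generated by the vectors $\mathbf 1_j-\mathbf 1_{j+1}$, $1\le j\le n$, with $\mathbf 1_{n+1}=0$. Its dual cone is the set of sorted vectors.

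We have $y^S\in\pi(P)+Q$. Otherwise, a separating hyperplane would give a sorted $w$ with $f_w(S)<\min_P w\cdot\pi(z)$. Thus $y^S=\pi(z^S)+\sum_j\alpha_j^S(\mathbf 1_j-\mathbf 1_{j+1})$ for some $z^S\in P$ and $\alpha^S\ge0$.

Let $Az\le b$ be the inequalities of $P$. By linear programming duality, each column has multipliers $u_0\ge0$ and $u\ge0$ such that $w\cdot\pi(z)-\gamma=u_0+u\cdot(b-Az)$ on $P$. With $w_{n+1}=0$, we obtain

$$f_w(S)-\gamma=u_0+u\cdot(b-Az^S)+\sum_{j=1}^n\alpha_j^S(w_j-w_{j+1}).$$

This is the required factorization. □

We use two published results. For $\phi:\{0,1\}^k\to\mathbb R_{\ge0}$, let $\deg\phi$ be its degree as a multilinear polynomial. Let $\deg_+\phi$ be the least $t$ such that $\phi$ is a sum of nonnegative functions, each depending on at most $t$ variables.

**(A)** (Grigoriev 2001; Schoenebeck 2008) There are constants $\Delta\ge1$ and $\alpha>0$ such that, for every sufficiently large $k$, there is a system of $m\le\Delta k$ equations modulo 2 in $k$ variables, each involving three distinct variables, with two properties. First, every assignment violates at least $m/4$ equations. Second, there is a linear functional on the functions $\{0,1\}^k\to\mathbb R$ that maps the constant 1 to 1, vanishes on the indicator of violation of each equation, and is nonnegative on nonnegative functions of at most $\alpha k$ variables.

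**(B)** (Kothari et al. 2017) There are constants $c_B,C_B>0$ and functions $G_q:\{0,1\}^q\times\{0,1\}^q\to\{0,1\}$ with the following property. Let $k$ be sufficiently large, let $q\ge C_B\log k$, and let $\phi:\{0,1\}^k\to\mathbb R_{\ge0}$ have mean 1. Then the matrix

$$H(x,y)=\phi\bigl(G_q(x_1,y_1),\dots,G_q(x_k,y_k)\bigr),\qquad x,y\in(\{0,1\}^q)^k,$$

has nonnegative rank at least $2^{c_Bq(\deg_+(\phi+1/2)-8\deg\phi)}$.

**Theorem 4.2** *There are absolute constants $c,C>0$ with the following property. Let $\lambda\in\mathbb Z^p$ and $n\ge8p$, and suppose that*

$$\beta^*:=\min\{\beta_n(\lambda),\,n^c\}\ge C\log n.$$

*There is a series-parallel acyclic digraph with at most $n$ ordered arcs on which every exact formulation of the OMP with vector $\lambda$ has size at least $2^{c\beta^*}$. The same bound holds for the OMA on some bipartite graph with ordered edges, with $p$ in place of $n$ in the displayed condition.*

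*Proof* We first use the exponent $c_0=\min\{1/8,\,1/(48C_B)\}$ in the definition of $\beta^*$. Put

$$q=\Bigl\lfloor\frac{\log n}{24}\Bigr\rfloor,\qquad k=\Bigl\lfloor\frac{\beta^*}{200\Delta\log n}\Bigr\rfloor.$$

By taking $C$ large, we may assume that $n$ and $k$ exceed any fixed constant. In particular, $q\ge(\log n)/48\ge C_B\log k$.

Take the equations given by (A). Let $\phi$ be four times the fraction of violated equations, minus 1. Then $\phi\ge0$, its mean is 1, and its degree is at most 3. The functional of (A) maps $\phi+1/2$ to $-1/2$, so $\deg_+(\phi+1/2)>\alpha k$. By (B), the matrix $H$ has nonnegative rank at least

$$2^{c_Bq(\alpha k-24)}\ge2^{c_1\beta^*}\tag{6}$$

for an absolute constant $c_1>0$.

Create one block per equation. An option assigns a $q$-bit word to each of its three variables, so $N=2^{3q}\le n^{1/8}$. Link consecutive occurrences of each variable, using the words as labels. There are at most $3\Delta k$ links. Each $x\in(\{0,1\}^q)^k$ determines a consistent choice $o(x)$, and all consistent choices arise in this way.

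If (4) holds, then $d\ge1$ because $C>6$, and $\beta_n\le11d\log n$. Hence $h+2m\le5\Delta k\le d/2$, and case (i) of Proposition 3.1 applies. Otherwise (3) holds, and we split each link into $q$ one-bit links. Then $4h+2m\le14\Delta kq\le2\beta_n/5$, and case (ii) applies. In both cases $2(h+m)\le8\Delta kq\le\beta^*\le n^{1/8}$. The resulting family therefore has at most $p+n^{1/4}\sqrt p\le n$ elements.

For each $y\in(\{0,1\}^q)^k$, define costs $g_i$ as follows. An option with words $x_j$ costs $4/m$ if the three bits $G_q(x_j,y_j)$ violate its equation, and zero otherwise. With $T=2$, Proposition 3.1 gives weights $w^y$ and constants $\gamma_y$. All the vectors $w^y$ are sorted for the same order of $E$.

Every choice has value at least $\gamma_y+1$. For inconsistent choices this follows from $T\Pi\ge1$, and for consistent ones from $\phi\ge0$. Moreover,

$$f_{w^y}(S(o(x)))-(\gamma_y+1)=H(x,y).$$

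By (6), Lemma 3.1(1) and Lemma 4.2, every exact formulation of this OMP has size at least $2^{c_1\beta^*}-n-1$. For large $C$ this is at least $2^{c_1\beta^*/2}$. Any $c\le\min\{c_0,c_1/2\}$ now gives the statement for paths.

For the OMA, take $c\le c_0/2$ and let $\beta^*=\min\{\beta_p(\lambda),p^c\}$. For large $C$, the pair $\lambda',n'$ of Lemma 4.1 satisfies $\min\{\beta_{n'}(\lambda'),(n')^{c_0}\}\ge\beta^*/80$. Apply the construction to this pair, and then Lemma 3.1(2). The order of the edges is fixed, and for each $y$ the objective values change only by a constant. Thus Lemma 4.2 applies to the resulting matrix $H$ and gives size at least $2^{c_1\beta^*/80}-3p-1$. Decreasing $c$ and increasing $C$ completes the proof. □

*Remark 4.1* Since $\beta_n\le p(1+\log n)$, we have $\beta^*=\beta_n$ once $n$ exceeds a fixed power of $p$. In that range, for every $\lambda$ with $\beta_n\ge C\log n$, the worst-case size of a smallest exact formulation of the OMP lies between $2^{c\beta_n}$ and $n^22^{\beta_n}$. It is therefore $2^{\Theta(\beta_n)}$, with absolute constants.

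To classify arbitrary sets of vectors, which may be sparse or not computable, we use the following non-uniform version of the exponential time hypothesis of Impagliazzo et al. (2001).

**(H)** There is $\varepsilon>0$ such that, for all sufficiently large $M$, Boolean circuits deciding 3-SAT on formulas with $M$ clauses have size at least $2^{\varepsilon M}$.

**Theorem 4.3** *Let $\mathcal L$ be any set of integer vectors of lengths at least two, and restrict the problems to $\lambda\in\mathcal L$.*

1. *The OMP has exact formulations of polynomial size if and only if $\mathcal L$ is tame. If $\mathcal L$ is not tame, the OMA has no such formulations either.*
2. *Assume* (H)*, and that the encoding length of $\lambda\in\mathcal L$ is polynomially bounded in $p$. The OMP can be solved in polynomial time if and only if $\mathcal L$ is tame.*
3. *Assume* (H)*, and that $\|\lambda\|$ is polynomially bounded in $p$ on $\mathcal L$. With integer weights in unary, each of the OMA and the OMM can be solved in randomized polynomial time if and only if $\mathcal L$ is tame.*

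*Proof* If $\mathcal L$ is tame, then $\beta_n\le(\log n/\log p)\beta_p\le A\log n$ for $n\ge p$. Theorems 2.1 and 2.2 give all the positive statements, without using (H).

Otherwise, choose a sequence in $\mathcal L$ along which $\rho=\beta_p/\log p$ tends to infinity. Then $p\to\infty$, since $\rho\le2p$. Theorem 4.2, with $n=8p$ for paths, gives superpolynomial lower bounds on the size of formulations. This proves 1.

Since $d\le\rho$, we also have

$$\frac{\beta_p}{\log(d+2)\,\log p}\ge\frac{\rho}{\log(\rho+2)}\longrightarrow\infty.$$

Along this sequence, Theorem 4.1 therefore applies to numbers of clauses $M$ with $\log p=o(M)$. Under the assumptions of 2 or 3, it produces instances of size polynomial in $p$. A polynomial algorithm would give circuits of size $p^{O(1)}=2^{o(M)}$ for infinitely many $M$. For a randomized algorithm, one first reduces the error and then fixes the random bits. This contradicts (H). □

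*Remark 4.2* Suppose that $\mathcal L$ has one vector of each length $p$, computable in time polynomial in $p$. If $\beta_p/\log p\to\infty$, the ordinary exponential time hypothesis can replace (H), in its randomized form for randomized algorithms. Given a formula with $M$ clauses, take the least $p$ for which Theorem 4.1 applies (with $n=8p$ for paths). Then $\log p=o(M)$.

If these vectors have at least $p^\varepsilon$ runs for some fixed $\varepsilon>0$, then $\tau\ge p^\varepsilon$ and the reduction is polynomial. The OMP and the OMA are then NP-hard, and strongly so when $\|\lambda\|$ is polynomially bounded. This includes the Gini objective $\lambda_k=p+1-2k$.

## 5 Conclusions

For ordered median paths in acyclic digraphs, the descents and run lengths of $\lambda$ determine when a compact linear formulation exists. Under the hypotheses of Theorem 4.3, they also determine when paths, assignments and matchings can be optimized in polynomial time. The upper and lower bounds have the same source. A descent requires a threshold of $\log n$ bits, a run $R$ requires a counter of $\log(|R|+1)$ bits, and the objective can use a comparable amount of information to couple otherwise independent decisions. Spanning trees behave differently, since the greedy algorithm handles every nonnegative $\lambda$ (Turner et al. 2015).

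Three questions remain. The first is whether the factor $\log(d+2)$ in Theorem 4.1 can be removed. It comes from routing and does not appear in the polyhedral bound. The second is whether the matching problem is polynomial on all tame classes when the weights are in binary. The third is which tame classes give compact formulations for assignments. We have proved only that tameness is necessary there, and the exponential lower bound of Jia et al. (2023) for exact bipartite matching suggests that it is not sufficient.
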